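# Sublinear-Time (2.4 + β)-Approximation for Metric *k*-Median via Random Sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Czumaj and Sohler showed that an α-approximation algorithm for metric *k*-median, run on a uniform sample of size independent of the input size, achieves ratio $2(\alpha+\beta)$ up to a small additive error. With the best polynomial-time algorithm known, this ratio is about 3.47. We obtain ratio $2.4+\beta$, for every fixed $\beta>0$, with no larger a sample and in time polynomial in the sample size. The main ingredient is a polynomial-time $(2.4+\beta)$-approximation for continuous *k*-median in general metric spaces, where the algorithm competes with centers it cannot see.

*Keywords: clustering; k-median; random sampling; sublinear-time algorithms; randomized rounding*

## 1. INTRODUCTION

Let $(V,\mu)$ be a metric space with $n$ points and diameter at most $\Delta$. The *k-median problem* asks for a set $C\subseteq V$ of $k$ centers minimizing $\sum_{v\in V}\mu(v,C)$. When $V$ is too large to read, one can cluster a uniform sample instead, at the price of an additive error $\epsilon$ in the average cost. We study the ratio that can be guaranteed in time polynomial in $k$ and $\Delta/\epsilon$ and independent of $n$.

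The difficulty is that the sample usually misses the optimal centers. For example, an algorithm making $o(n)$ distance queries is unlikely to find the hub of a star, so no ratio below 2 is possible for small $\epsilon$. The standard analysis pays this factor 2 and then multiplies it by the ratio of the algorithm run on the sample. We show that the two losses need not multiply.

### 1.1. Previous Research

**1.1.1. Sampling.** The model is due to Mishra, Oblinger and Pitt [13], whose sample size grows with $\log n$. Czumaj and Sohler [9, Theorem 1] proved that a sample of size $\widetilde O\big(\frac{\alpha\Delta}{\epsilon\beta^2}(k+\alpha\ln(1/\delta))\big)$ suffices. With probability $1-\delta$, an α-approximation on this sample has average cost on $V$ at most $2(\alpha+\beta)$ times the optimum, plus $\epsilon$. Related bounds independent of $n$ appear in [3, 12].

**1.1.2. Polynomial-Time Algorithms.** The value of α has recently been lowered to $2+\varepsilon$ [5, 7], to 1.95 [4], and, in a preprint of OpenAI [14], to $1+2/e+\varepsilon$. The last result combined with [9] gives a ratio arbitrarily close to $2+4/e\approx3.472$. When any input point may be a center, a ratio below $1+1/e$ is $\mathcal{NP}$-hard to achieve (see [1]). Thus better polynomial-time subroutines are not expected to bring the bound $2\alpha$ below $2+2/e\approx 2.736$.

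**1.1.3. Continuous k-Median.** In this version the centers may lie anywhere in an ambient metric space. Cohen-Addad, Karthik and Lee [8] proved that it is hard to approximate below 2. Chakrabarty, Negahbani and Sarkar [6] improved on the reduction to the discrete problem for several continuous clustering objectives, and left *k*-median open.

### 1.2. New Contribution

Theorem 1 replaces the ratio $2(\alpha+\beta)$ of [9] by $2.4+\beta$ for an algorithm whose running time is polynomial in the sample size. Theorem 2 gives the same ratio, with no additive error, for continuous *k*-median. The degree of the polynomial is large and depends on β. We do not determine the optimal ratio, which lies between 2 and 2.4.

### 1.3. High Level Description of the Approach

```
Sampling scheme (V, k, s)
  draw s points of V independently and uniformly at random
  run the algorithm of Theorem 2 on these points
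  return the k centers it finds
```

The analysis of the sampling step follows [3, 9]. The algorithm run on the sample has three steps.

(i) We solve a Sherali–Adams relaxation [16] that describes clusters without naming their centers. As in [6], its variables refer to points and radii. Conditioning in the manner of [2, 15] turns the solution into explicit fractional facilities.

(ii) We repeatedly pick a uniformly random point, open it with probability close to its fractional coverage, and delete the facilities covering it. The analysis starts from the linear potential that Byrka et al. [5] use for a different rounding process. We add a cubic term to this potential and prove an inequality for pairs of points whose error terms form a negative semidefinite kernel.

(iii) We remove a constant number of surplus centers by adapting the argument of Li and Svensson [11].

## 2. ANALYSIS OF THE *k*-MEDIAN PROBLEM

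For a multiset $U$, let $\mathrm{cost}(U,C)=\sum_{v\in U}\mu(v,C)$ and $\mathrm{cost}_{\rm avg}(U,C)=\mathrm{cost}(U,C)/|U|$. Let $\mathrm{med}_{\rm avg}(V,k)$ be the minimum of $\mathrm{cost}_{\rm avg}(V,C)$ over sets $C\subseteq V$ of $k$ centers.

**Theorem 1.** *Let $(V,\mu)$ be a metric space of diameter at most $\Delta$. Let $0<\beta\le1$, $0<\epsilon\le\Delta$ and $0<\delta<1$. For a suitable absolute constant $c$, if*

$$s\ \ge\ \frac{c\,\Delta}{\beta\epsilon}\Big(k\ln\frac{2\Delta}{\beta\epsilon}+\ln\frac1\delta\Big),$$

*then with probability at least $1-\delta$ the sampling scheme returns a set $C^*$ of at most $k$ centers with*

$$\mathrm{cost}_{\rm avg}(V,C^*)\ \le\ (2.4+\beta)\,\mathrm{med}_{\rm avg}(V,k)+\epsilon .$$

*For fixed β, the running time is polynomial in $s$.*

We compare the solution on the sample with the following quantity. Copies of a point in a multiset are treated as distinct points at distance zero.

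**Definition 2.1.** The *continuous optimum* $\mathrm{opt}(X,k)$ is the minimum of $\sum_{p\in X}r_p$ over all partitions of $X$ into at most $k$ parts and all radii $r_p\ge0$ such that $\mu(p,q)\le r_p+r_q$ whenever $p$ and $q$ lie in the same part.

By the triangle inequality, $\mathrm{opt}(X,k)\le\mathrm{cost}(X,C)$ for any $k$ centers $C$ in any metric space containing $X$.

**Lemma 2.2.** *Let $S$ be the sample, with $s>k$. Let $0<\zeta\le1$ and $t=k\ln(es/k)+\ln(3/\delta)$. With probability at least $1-2\delta/3$,*

$$\mathrm{opt}(S,k)\le(1+\zeta)\,s\,\mathrm{med}_{\rm avg}(V,k)+\Delta t/\zeta,$$

*and every choice $C$ of $k$ sample points satisfies*

$$\mathrm{cost}(S,C)\ge(1-\zeta)(s-k)\,\mathrm{cost}_{\rm avg}(V,C)-\Delta t/\zeta .$$

*Proof.* For the first bound, apply Lemma A.1 to the distances from the sample points to an optimal solution for $V$. For the second, fix $k$ positions of the sample, condition on the points in those positions, and apply Lemma A.1 to the other $s-k$ points. Then take a union bound over the at most $(es/k)^k$ choices of positions. ∎

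*Proof of Theorem 1.* Put $\zeta=\beta/10$. By Theorem 2 below, we can ensure $\mathrm{cost}(S,C^*)\le(2.4+\zeta)\,\mathrm{opt}(S,k)$ with probability $1-\delta/3$. Since $s\ge k/\zeta$, Lemma 2.2 gives

$$\mathrm{cost}_{\rm avg}(V,C^*)\le\frac{(2.4+\zeta)(1+\zeta)}{(1-\zeta)^2}\,\mathrm{med}_{\rm avg}(V,k)+\frac{5\Delta t}{\zeta s}.$$

The coefficient is at most $2.4+\beta$. The last term is at most $\epsilon$ when $c$ is large enough. ∎

## 3. CONTINUOUS *k*-MEDIAN IN METRIC SPACES

**Theorem 2.** *Fix $\beta>0$. Given the pairwise distances of a multiset $X$ of $s\ge k$ points, a randomized algorithm finds $k$ points $C\subseteq X$ such that $\mathrm{cost}(X,C)\le(2.4+\beta)\,\mathrm{opt}(X,k)$ with probability at least $1-\delta$. Its running time is polynomial in the input length and $\ln(1/\delta)$.*

### 3.1. Overview of the Analysis

We may assume $\beta\le1/2$. Let $\eta\le1/16$ be a sufficiently small rational constant depending on β. Constants in $O(\eta)$ are absolute. Write $\mathrm{opt}=\mathrm{opt}(X,k)$ and $t_+=\max\{t,0\}$.

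Farthest-first traversal [10] finds $k$ points covering $X$ with some radius $R$. If $R=0$, we are done. Otherwise it also finds $k+1$ points at pairwise distance at least $R$, so $R\le\mathrm{opt}\le sR$.

Truncate all distances at $3sR$. This preserves these bounds, does not increase opt, and does not change the cost of a solution whose truncated cost is below $3sR$. Then rescale so that $R=s/\eta$.

Fix an optimal partition with radii $r_p^*$. In each part choose a *leader* of minimum radius, and let $O$ be the set of leaders. Every point $p$ is within $2r_p^*$ of its leader.

Sections 3.2–3.4 prove the following lemma, and Section 3.5 derives Theorem 2 from it.

**Lemma 3.1.** *Let $K=\lceil\eta^{-1}\ln(4/\eta)\rceil$. There is a polynomial-time algorithm that, given $Y\subseteq X$ and a nonempty $Q\subseteq O$, finds with probability at least $\eta/4$ a set $C\supseteq Q$ with*

$$|C|\le k+K\qquad\text{and}\qquad \mathrm{cost}(Y,C)\le2.4\sum_{p\in Y}r^*_p+O(\eta)\,\mathrm{opt}.$$

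For $Y=\emptyset$ we return $Q$, so assume $Y\neq\emptyset$.

### 3.2. Fractional Facilities

Let $\mathcal R$ be the set of powers of $1+\eta$ in $[1,2sR]$. A *label* of $p\in Y$ is a pair $u=(p,r)$ with *radius* $r_u=r\in\mathcal R$. Labels $(p,r)$ and $(q,r')$ are *compatible* if $\mu(p,q)\le r+r'$.

A *type* is a triple $\pi=(o,a,W)$ with $o\in X$, $a\in\mathcal R$ and $W\in\{1,\dots,s\}$. For this type, a label $(p,r)$ is

- *near* if $a\le r\le a/\eta$ and $\mu(p,o)\le r+a$;
- *far* if $r>a/\eta$ and $\mu(p,o)\le r-a$.

A label is *admissible* if it is near or far. If two admissible labels are incompatible, then both are near, and their points are within distance $4a/\eta$.

Let $N=N(\eta)\ge 2$ be a constant fixed below. The linear program has a variable $z_\pi(A)\ge0$ for each type π and each set $A$ of at most $2N$ labels. This variable is zero unless the labels of $A$ are admissible and pairwise compatible. Put $m_u=\sum_\pi z_\pi(\{u\})$ and $x_p=\sum_r m_{(p,r)}$. We minimize

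$$\sum_u m_ur_u+\frac12\sum_{p\in Y}(1-x_p)\,\mu(p,Q)$$

subject to $x_p\le1$, to $\sum_\pi z_\pi(\emptyset)\le k-|Q|$, and to

$$\sum_u z_\pi(A\cup\{u\})=Wz_\pi(A),\qquad \sum_r z_\pi(A\cup\{(p,r)\})\le z_\pi(A) \tag{1}$$

for all π, all $p\in Y$ and all $|A|<2N$. The program has polynomial size. Let LP denote its value.

**Lemma 3.2.** $\mathrm{LP}\le\sum_{p\in Y}r_p^*+O(\eta)\,\mathrm{opt}$.

*Proof.* Let $\bar r_p$ be $r_p^*$ rounded up to $\mathcal R$. Consider a part that meets $Y$ in $W\ge1$ points and has leader $o\notin Q$. Give it the type $(o,a,W)$ with $a=\bar r_o$. Give each of these $W$ points the radius $\bar r_p$ if $\bar r_p\le a/\eta$, and the radius $(1+\eta)^2\bar r_p\ge r_p^*+2a$ otherwise. The resulting labels are admissible and pairwise compatible.

Let $z_\pi(A)$ count the parts of type π whose label set contains $A$. This solution is feasible. A point whose leader is in $Q$ pays $\frac12\mu(p,Q)\le r_p^*$, and any other point pays at most $(1+\eta)^3(r_p^*+1)$. Finally, $s=\eta R\le\eta\,\mathrm{opt}$. ∎

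Take an optimal solution $z$. For each type π, each $0\le j<N$, and each sequence of $j$ labels whose underlying set $A$ has $z_\pi(A)>0$, create a *facility* $f$ with

$$\omega_f=\frac{z_\pi(A)}{NW^j},\qquad \chi_f(u)=\frac{z_\pi(A\cup\{u\})}{z_\pi(A)} .$$

We call $\omega_f$ its *mass*, and write $a_f,W_f$ for the parameters of its type. By (1), the facilities of type π have total mass $z_\pi(\emptyset)$. Also $\sum_f\omega_f\chi_f(u)=m_u$ and $\sum_r\chi_f(p,r)\le1$.

A facility may give positive weight to incompatible labels. To control this, for a set $U$ of near labels define

$$I_f(U)=\sum_{\substack{u,v\in U\\ \text{incompatible}}}\chi_f(u)\chi_f(v),\qquad \Gamma_f(U)=\sum_{\substack{u,v\in U,\ r_u=r_v\\ \text{compatible}}}\min\{\chi_f(u),\chi_f(v)\}.$$

All sums over pairs are over ordered pairs and include the diagonal. Write $\chi_f(U)=\sum_{u\in U}\chi_f(u)$.

**Lemma 3.3.** *For a suitable $N=N(\eta)$, there are numbers $\varepsilon_f\ge0$, of mass-weighted average at most $\eta^2$ within each type, such that for every $f$ and every set $U$ of near labels,*

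$$I_f(U)\le\frac{\eta^2}{220}\,\Gamma_f(U)+\varepsilon_fW_f\,\chi_f(U).$$

*Proof.* Fix $f$, write $\chi_u=\chi_f(u)$, and ignore labels with $\chi_u=0$. Put

$$\chi_{uv}=\frac{z_\pi(A\cup\{u,v\})}{z_\pi(A)}\le\min\{\chi_u,\chi_v\},\qquad \mathcal E_f=\frac1{W^2}\sum_{u,v}\frac{(\chi_{uv}-\chi_u\chi_v)^2}{\chi_v}.$$

Append a label $v$ to the sequence with probability $\chi_v/W$. This replaces $\chi_u$ by $\chi_{uv}/\chi_v$, whose mean is $\chi_u$. Hence $W^{-1}\sum_u\chi_u^2$, which lies in $[0,1]$, increases in expectation by $\mathcal E_f$. Telescoping over $j$ shows that the average of $\mathcal E_f$ within a type is at most $1/N$.

Next, draw a sequence $(v_1,\dots,v_N)$ with probability $z_\pi(A\cup\{v_1,\dots,v_N\})/(W^Nz_\pi(A))$. By (1), its one- and two-coordinate marginals are $\chi_u/W$ and $\chi_{uv}/W^2$. The number of coordinates lying in a set $U'$ has nonnegative variance, which gives

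$$\chi_f(U')^2\le\sum_{u,v\in U'}\chi_{uv}+W\chi_f(U')/N. \tag{2}$$

There are at most $M=1+\log_{1+\eta}(1/\eta)$ near radii. Choose θ with $3M\sqrt\theta=\eta^2/220$. Let $U_0=\{u\in U:\chi_u\le\theta\}$ and $\Gamma=\Gamma_f(U)$. For $u,v\in U_0$,

$$\chi_{uv}\le2\theta\min\{\chi_u,\chi_v\}+\frac{(\chi_{uv}-\chi_u\chi_v)^2}{4\theta\min\{\chi_u,\chi_v\}} .$$

Moreover, $\chi_{uv}=0$ for incompatible pairs. Applying (2) to each radius separately and using Cauchy–Schwarz, we get

$$\chi_f(U)^2\le M\Big(\Gamma+\frac{W^2}N\Big),\qquad \chi_f(U_0)^2\le M\Big(2\theta\Gamma+\frac{\mathcal E_fW^2}{2\theta}+\frac{W^2}N\Big).$$

Incompatible pairs within $U\setminus U_0$ contribute at most $\mathcal E_fW^2/\theta$ to $I_f(U)$. The remaining pairs contribute at most

$$2\chi_f(U)\chi_f(U_0)\le\sqrt\theta\,\chi_f(U)^2+\chi_f(U_0)^2/\sqrt\theta .$$

Set $\varepsilon_f^2=2M\theta^{-3/2}(\mathcal E_f+1/N)$. Since also $I_f(U)\le\chi_f(U)^2$, we obtain

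$$I_f(U)-3M\sqrt\theta\,\Gamma\le\min\{\varepsilon_f^2W^2,\chi_f(U)^2\}\le\varepsilon_fW\chi_f(U).$$

By Jensen's inequality, $N\ge4M\theta^{-3/2}\eta^{-4}$ gives the required average. ∎

### 3.3. An Inequality for Two Points

This section determines the constant 2.4. Define

$$\psi(x)=1-x+0.3\,x(1-x)^2 .$$

On $[0,1]$ we have $0.7\le-\psi'\le1.1$ and $1-x\le\psi(x)\le1-x^2$.

Consider numbers satisfying

$$0<\sigma\le x_1,x_2\le1,\qquad r_i>0,\qquad b_i\ge\tfrac{24}{11}r_i,\qquad |b_1-b_2|\le d .$$

In the application, two points at distance $d$ have fractional coverages $x_i$, of which σ is shared. The number $b_i$ is the distance from point $i$ to the centers opened so far. For a function φ, put

$$F_\varphi(d)=\sum_{i=1}^2\Big[\big(\varphi(x_i-\sigma)-\varphi(x_i)\big)b_i-x_{3-i}\,\varphi(x_i-\sigma)(b_i-d)_+\Big].$$

Let $Z$ be uniform in $[0,1]$ and let $\mathrm{sg}(b)=(-1)^{\lfloor\log_2b+Z\rfloor}$. Define

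$$\xi_i=\frac{r_i}5+0.3(1-x_i)^2b_i,\qquad \mathcal K=\mathbf E\big[\mathrm{sg}(b_1)\,\mathrm{sg}(b_2)\big]\sqrt{\xi_1\xi_2}.$$

As a function of the two triples $(x_i,r_i,b_i)$, the kernel $\mathcal K$ is positive semidefinite.

**Lemma 3.4.**

*(a) If $d\le r_1+r_2$, then $F_\psi(d)/\sigma\le2.4(r_1+r_2)-2\mathcal K$.*

*(b) If $d>r_1+r_2$, then $F_\psi(d)/\sigma\le4d-2\mathcal K$.*

**3.3.1. Bounds on the Coefficients.** Put

$$y_i=1-x_i,\quad e_i=x_i-\sigma,\quad \rho_i=0.3y_i^2,\quad \nu_i=0.3e_i(2y_i+\sigma),\quad w_i=1+\nu_i-\frac{x_{3-i}\psi(e_i)}\sigma .$$

Since $\psi(e_i)-\psi(x_i)=\sigma(1+\nu_i-\rho_i)$, we have

$$\frac{F_\psi(d)}\sigma+\sum_i\rho_ib_i=\sum_i\big[(1+\nu_i)\min\{b_i,d\}+w_i(b_i-d)_+\big]. \tag{3}$$

From $e_i+y_i+\sigma=1$ we get

$$\nu_i\le0.15(1-\sigma/2)^2,\qquad \nu_i=0.3e_i(1-e_i)+0.3e_iy_i\le0.075+0.3e_iy_i. \tag{4}$$

Abbreviate $y=y_1$ and

$$\ell=\nu_1+\nu_2-0.2,\qquad T=-w_1-w_2,\qquad G=e_1\psi(x_2)/\sigma\ge0,$$

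$$A_0=0.2+0.3y^2,\qquad g_0=\min\{0.48y,\ 0.13+0.27y\}\le A_0 .$$

**Lemma 3.5.** *The following inequalities hold.*

1. *$T\ge0$ and $\ell\le T/11$.*
2. *$\ell+w_2+G\le A_0+g_0$.*
3. *$\ell+\frac2{11}w_2\le0.48A_0$.*
4. *For $B\ge\frac23$, $\ \ell+w_2-BT\le\min\big\{0.2+0.5y^2,\ 0.6y^2+\frac1{2.8B+2}\big\}$.*

*Proof.* Let $\tau=y_1-y_2=e_2-e_1$ and $\Sigma=e_1y_1+e_2y_2\le(1-\sigma)^2/2$. By (4), $\ell\le0.3\Sigma-0.05$. Direct substitution gives

$$\sigma w_i=y_{3-i}\psi(e_i)-y_i-\rho_ie_i,\qquad w_2=\tau(1-\rho_2)+y\nu_2-G. \tag{5}$$

As $\psi(e)\le1-0.7e$, the first identity shows that $w_2\le0$ when $\tau\le0$, and that

$$T\ge0.7(e_1y_2+e_2y_1)/\sigma=0.7(\Sigma+\tau^2)/\sigma. \tag{6}$$

*Part 1.* We have $T\ge0$ by (6). Using $0.3-0.06/\sigma\le0.375\sigma$ and $\sigma(1-\sigma)^2\le4/27$,

$$\ell-T/11\le(0.3-0.06/\sigma)\Sigma-0.05\le0.375\cdot\tfrac2{27}-0.05<0 .$$

*Part 2.* Substitute $\nu_i=0.3[\sigma(1-\sigma)+2y_i(1-y_i)-3\sigma y_i]$ and use (5):

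$$\begin{aligned}\ell+w_2+G&=-0.2+\nu_1+(1+y)\nu_2+\tau(1-\rho_2)\\ &\le-0.2+1.6y-0.6y^2+0.3\big[2\sigma(1-y)-2\sigma^2\big]+\big[1.2y_2(1-y_2)-y_2+0.3y_2^3\big].\end{aligned}$$

The first bracket is at most $(1-y)^2/2$. The second is at most $0.2y_2-0.9y_2^2\le0.012$. Therefore

$$\ell+w_2+G-A_0\le-0.238+1.3y-0.75y^2 .$$

The right side is at most $g_0$, because both $0.238-0.82y+0.75y^2$ and $0.368-1.03y+0.75y^2$ have negative discriminant.

*Part 3.* We claim that $9\ell-2G\le0.225$. If $\sigma>0.37$, then $\ell<0$ by (4). Otherwise, use

$$\Sigma=2e_1y_2+\tau(1-\sigma-\tau)\le2\sigma G+\tfrac14$$

to get $9\ell\le0.225+5.4\sigma G\le0.225+2G$. By the claim and Part 2,

$$11\ell+2w_2\le0.225+4A_0\le5.28A_0 .$$

*Part 4.* If $\tau\le0$, the left side is nonpositive by Part 1. So let $0<\tau\le y$. By (4) and (5),

$$\ell+w_2\le-0.05+0.075y+\tau+0.3(1+y)\Sigma .$$

Since $\sigma\le1-y$ and $0.7B/(1-y)\ge0.3(1+y)$, inequality (6) yields

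$$\ell+w_2-BT\le-0.05+0.075y+\tau-\frac{0.7B\tau^2}{1-y}. \tag{7}$$

For the first bound, use $B\ge\frac23$, then $\frac{\tau^2}{1-y}\ge\frac43\tau-\frac49(1-y)$, and then $\tau\le y$. The right side of (7) is at most $0.16+0.25y\le0.2+0.5y^2$.

For the second bound, use $-0.05+0.075y\le0.1y^2$ and $\tau\le y$. The right side of (7) is at most

$$0.6y^2+\tau-(0.7B+0.5)\tau^2\le0.6y^2+\frac1{2.8B+2}.\qquad∎$$

**3.3.2. Proof of Lemma 3.4.** By symmetry, assume $b_1\le b_2$.

For (b), note that $w_i\le1+\nu_i\le1.15$, $w_1+w_2\le0$ and $b_2-b_1\le d$. Hence the right side of (3) is at most $3.45d$. It follows that $F_\psi(d)/\sigma+\xi_1+\xi_2\le3.65d$, and (b) holds because $2\mathcal K\le\xi_1+\xi_2$.

For (a), the function $F_\psi$ is nondecreasing in $d$, and the statement is scale invariant. So we may take $d=r_1+r_2=1$. Then $b_1+b_2\ge\frac{24}{11}$, which gives $b_2>1$ and $b_1\ge\frac{13}{22}$. The probability that $\mathrm{sg}(b_1)\ne\mathrm{sg}(b_2)$ is

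$$h=\min\{\log_2(b_2/b_1),\ 2-\log_2(b_2/b_1)\}.$$

By (3), we must prove $D\le\xi_1+\xi_2+2(2h-1)\sqrt{\xi_1\xi_2}$, where

$$D=\ell+w_1(b_1-1)_++w_2(b_2-1)-(1+\nu_1)(1-b_1)_+ .$$

Put $A=\xi_1+r_2/5=0.2+\rho_1b_1$ and $g=2\sqrt{\xi_1r_2/5}\le A$. Since $\xi_2\ge r_2/5$, it suffices to prove

$$D\le\mathcal L:=\min\{2hA,\ A+(2h-1)g\}. \tag{8}$$

The first term attains the minimum when $h\le\frac12$, and the second when $h\ge\frac12$.

Suppose first that $b_1=1+B\ge1$, and write $b_2=b_1+\lambda$. Then $D=\ell-BT+\lambda w_2$ is affine in λ. The numbers $A$ and $g$ do not depend on λ, and $h=\log_2(1+\lambda/b_1)$, so $\mathcal L$ is concave in λ. It is therefore enough to check the two ends of the range $(\frac2{11}-2B)_+\le\lambda\le1$.

*The lower end.* If $B\ge\frac1{11}$, then $\lambda=0$, and $D\le0$ by Lemma 3.5(1). Otherwise $\lambda=\frac2{11}-2B$, and interpolating between Lemma 3.5(1) and (3) gives $D\le2.64\lambda A_0$. In this case

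$$\frac12\ge h\ge\frac{2\lambda}{(b_1+b_2)\ln2}\ge1.32\lambda,$$

so $D\le2hA=\mathcal L$.

*The upper end.* Let $\lambda=1$. Then $1/h=\ln2\int_0^1b_1^t(b_1+1)^{1-t}\,dt$ is concave in $b_1$. At $b_1=1$ it has value 1 and slope $1/(2\ln2)<0.75$. Thus

$$h\ge\frac1{1+0.75B}. \tag{9}$$

If $B\ge\frac23$, then $A\ge0.2+0.5y^2$ and, by (9), $2hA\ge0.6y^2+\frac1{2.8B+2}$. Lemma 3.5(4) gives $D\le\min\{A,2hA\}\le\mathcal L$.

If $B\le\frac23$, then $h\ge\frac12$. The difference $D-A$ is affine in $B$, so Lemma 3.5(2) and (4) give $D-A\le(1-1.5B)g_0$. The function $g^2=\frac45(\frac{r_1}5+\rho_1b_1)(1-r_1)$ is concave in $r_1\in[0,\frac{11}{24}b_1]$. At the left end it is at least $(0.48y)^2$. At the right end it equals

$$(1+B)\big(1-\tfrac{11}{13}B\big)\big(\tfrac{143}{3600}+0.13y^2\big)\ge(1-B^2)(0.13+0.27y)^2 .$$

Hence $g\ge(1-B^2)g_0$, and (9) gives

$$(2h-1)g\ge\frac{1-0.75B}{1+0.75B}(1-B^2)g_0\ge(1-1.5B)g_0 .$$

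This proves (8) for $b_1\ge1$.

Finally, let $b_1=1-t$ with $0<t\le\frac9{22}$. Raising $b_1$ to 1 preserves the hypotheses and increases $D$ by at least $t$. Throughout this change $g\le A\le\frac12$. The number $A$ increases by at most $0.3t$, and $g$ increases by at most $\frac12(1-\sqrt{1-t})\le0.3t$. Since $b_2\le2-t$, the number $h$ increases by at most

$$\log_2\frac{(2-t)^2}{4(1-t)}\le\frac{t^2}{4(1-t)\ln2}\le0.3t .$$

So $\mathcal L$ increases by at most $0.9t$, and (8) follows from the case $b_1=1$. ∎

### 3.4. Rounding the Fractional Facilities

Initially all labels are *live*. From now on, $\chi_f(p)$ is the sum of $\chi_f(u)$ over the live labels of $p$. The quantities $m_u=\sum_f\omega_f\chi_f(u)$, $x_p=\sum_f\omega_f\chi_f(p)$ and $b_p=\mu(p,C)$ refer to the current state. To *prune* is to kill every label $(p,r)$ with $b_p\le\frac{24}{11}r$. Let $P(x)=x-\eta x(1-x)$.

```
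Rounding (Y, Q)
  C := Q; prune
  repeat L = ⌈3ks²/η⌉ times
      choose q in Y uniformly at random
      with probability P(x_q), add q to C
      multiply each mass ω_f by 1 − χ_f(q)
      prune
  return C
```

Let $\phi(x)=1-x^2$, $\Psi=(1-2\eta)\psi+2\eta\phi$ and $\gamma=2.4+17\eta$. We use two potentials:

$$\Phi=\gamma\sum_{u\text{ live}}m_ur_u+\sum_{p\in Y}\Psi(x_p)\,b_p,\qquad \Omega=\frac{10}\eta\sum_f\omega_fa_f\varepsilon_fW_f .$$

**Lemma 3.6.** *In each iteration, the expected change of $\Phi+\Omega$ is at most zero.*

*Proof.* Since $-\Psi'\le1.1+2\eta$, killing a label $u$ of $p$ changes Φ by at most $m_u((1.1+2\eta)b_p-\gamma r_u)$. This is nonpositive for every pruned label. It is at most $-m_ur_u/5$ if $b_p\le2r_u$.

*One pair of points.* Fix $p,q\in Y$, possibly equal, and let $d=\mu(p,q)$. Below, $u$ and $v$ range over the live labels of $p$ and $q$, respectively. Put

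$$\sigma_{uv}=\sum_f\omega_f\chi_f(u)\chi_f(v),\qquad \sigma_u=\sum_v\sigma_{uv},\qquad \sigma=\sum_{u,v}\sigma_{uv}\le\min\{x_p,x_q\}.$$

Let $E_{pq}$ be the expected change in the terms of Φ belonging to $p$, given that $q$ is chosen. The mass update lowers $m_u$ by $\sigma_u$, and opening $q$ lowers $b_p$ by $(b_p-d)_+$. Hence

$$\begin{aligned}E_{pq}\le{}&\big(\Psi(x_p-\sigma)-\Psi(x_p)\big)b_p-P(x_q)\Psi(x_p-\sigma)(b_p-d)_+\\&-\gamma\sum_u\sigma_ur_u-\frac{P(x_q)}5\sum_{u:\,2r_u\ge d}(m_u-\sigma_u)r_u .\end{aligned}\tag{10}$$

Use the notation of Section 3.3 with indices $1,2$ standing for $p,q$, and let $B=(\min\{b_1,b_2\}-d)_+$. As $\Psi\le\phi$, the first line of (10), summed over both directions, is at most

$$(1-2\eta)F_\psi(d)+2\eta\sum_i\Big[\big(\phi(e_i)-\phi(x_i)\big)b_i-x_{3-i}\big(1-\tfrac12y_{3-i}\big)\phi(e_i)(b_i-d)_+\Big].$$

We have $b_i\le B+2d$, $(b_i-d)_+\ge B$ and $0\le\phi(e_i)-\phi(x_i)\le2\sigma$. Also

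$$\sum_i\big[y_{3-i}\phi(e_i)-\phi(x_i)\big]\le-x_1y_1-x_2y_2 .$$

So the previous expression is at most

$$(1-2\eta)F_\psi(d)+16\eta\sigma d-\eta B(x_1y_1+x_2y_2).$$

Let $H_{pq}$ be the sum of $r_u\min\{m_u,m_v\}$ over the compatible pairs $u,v$ with $r_u=r_v$. We distinguish two cases.

- Suppose $\min\{x_1,x_2\}\le\frac12$. Every pair in $H_{pq}$ has $B\ge\frac2{11}r_u$, because both labels are live. Hence $B(x_1y_1+x_2y_2)\ge\frac12B\min\{x_1,x_2\}\ge H_{pq}/11$.
- Otherwise $P(x_q)\ge\frac14$, and the last term of (10) is at most $-\frac\eta{11}H_{pq}+\eta\sum_u\sigma_ur_u$.

In both cases,

$$E_{pq}+E_{qp}\le(1-2\eta)F_\psi(d)+\sum_{u,v}\sigma_{uv}\big[16\eta d-(\gamma-\eta)(r_u+r_v)\big]-\frac\eta{11}H_{pq}.$$

If $\sigma=0$, then $F_\psi(d)\le0$. Otherwise write $F_\psi(d)=\sum_{u,v}\sigma_{uv}F_\psi(d)/\sigma$ and apply Lemma 3.4 to each term. Its hypotheses hold because the labels are live and $|b_p-b_q|\le d$. Writing $\mathcal K(u,v)$ for the kernel at the triples $(x_p,r_u,b_p)$ and $(x_q,r_v,b_q)$, we get

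$$E_{pq}+E_{qp}\le-2(1-2\eta)\sum_{u,v}\sigma_{uv}\mathcal K(u,v)+5d\!\!\sum_{u,v\text{ incompatible}}\!\!\sigma_{uv}-\frac\eta{11}H_{pq}.$$

*All pairs.* Sum over all ordered pairs $(p,q)$. For each $f$, the sum of $\chi_f(u)\chi_f(v)\mathcal K(u,v)$ over all live labels is nonnegative, since $\mathcal K$ is positive semidefinite. We may therefore drop the kernel terms.

Let $U_f$ be the set of live labels that are near for $f$. Incompatible pairs with positive weight in $f$ lie in $U_f$ and have $d\le4a_f/\eta$. A minimum of sums is at least the sum of the minima, so $\sum_{p,q}H_{pq}\ge\sum_f\omega_fa_f\Gamma_f(U_f)$. By Lemma 3.3,

$$2\sum_{p,q}E_{pq}\le\sum_f\omega_fa_f\Big[\frac{20}\eta I_f(U_f)-\frac\eta{11}\Gamma_f(U_f)\Big]\le\frac{20}\eta\sum_f\omega_fa_f\varepsilon_fW_f\,\chi_f(U_f).$$

The expected change of Φ is $|Y|^{-1}\sum_{p,q}E_{pq}$. Each $\omega_f$ decreases in expectation by at least $\omega_f\chi_f(U_f)/|Y|$, so the decrease of Ω covers this change. ∎

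*Proof of Lemma 3.1.* Initially $\Phi\le\gamma\,\mathrm{LP}$, because $\Psi(x)\le\frac\gamma2(1-x)$. By Lemma 3.3 and (1), initially

$$\Omega\le10\eta\sum_{\pi=(o,a,W)}aWz_\pi(\emptyset)\le10\eta\,\mathrm{LP}.$$

An iteration removes total mass $x_q$, the initial mass is at most $k$, and coverages never increase. Hence $\mathbf E\sum_px_p\le ks/L$ at the end. Since $\Psi(x)\ge1-x$ and $b_p\le3sR$, we have $\mathrm{cost}(Y,C)\le\Phi+3sR\sum_px_p$. Lemmas 3.6 and 3.2 now give

$$\mathbf E[\mathrm{cost}(Y,C)]\le(\gamma+10\eta)\mathrm{LP}+\eta R\le2.4\sum_{p\in Y}r_p^*+O(\eta)\,\mathrm{opt}.$$

By Markov's inequality, the cost is at most $1+\eta$ times this bound with probability at least $\eta/2$.

It remains to count the centers. The function $(e^{\eta x}-1)/(e^\eta-1)$ agrees with $P$ at 0 and 1. On $[0,1]$ its second derivative is at most $2\eta=P''$, so it is at least $P(x)$. Equivalently,

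$$e^{-\eta x}\big(1+P(x)(e^\eta-1)\big)\le1 .$$

Thus $\exp\big(\eta(|C|+\sum_f\omega_f)\big)$ is a supermartingale with initial value at most $e^{\eta k}$. It follows that $\mathbf{Pr}[|C|>k+K]\le e^{-\eta K}\le\eta/4$. ∎

### 3.5. Concluding the Proof of Theorem 2

We now remove the $K$ surplus centers. The argument is that of [11], changed to delete dense groups of points rather than candidate facilities. Let

$$J=\lceil325K/\eta\rceil,\qquad \Lambda=\mathrm{opt}/J,\qquad d_p=\mu(p,O)\le2r_p^*,$$

and let $o(p)$ be a leader nearest to $p$.

*Deleting dense balls.* Start with $Y=X$ and with $Q$ consisting of one leader. While some $i\in X$ satisfies

$$d_i\cdot\big|\{p\in Y:\mu(p,i)\le d_i/12\}\big|>\Lambda, \tag{11}$$

add $o(i)$ to $Q$ and delete this ball from $Y$.

A deleted point $p$ has $d_p\ge\frac{11}{12}d_i$. Since $\sum_pd_p\le2\,\mathrm{opt}$, there are at most $3J$ deletions. A deleted point also has

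$$\mu(p,Q)\le\tfrac{13}{12}d_i\le\tfrac{26}{11}r_p^*<2.4\,r_p^*.$$

The final pair $(Y,Q)$ is determined by the first leader and the pairs $(i,o(i))$, so we can try all $s^{O(J)}$ possibilities with $|Q|\le k$. For the correct one, Lemma 3.1 yields, with probability at least $\eta/4$, a set $C\supseteq Q$ of at most $k+K$ centers with

$$\mathrm{cost}(Y,C)+\mathrm{cost}(X\setminus Y,Q)\le(2.4+O(\eta))\,\mathrm{opt}.$$

*Removing cheap centers.* While $|C|>k$, remove the center of $C\setminus Q$ whose removal increases $\mathrm{cost}(Y,C)$ least. If every removal costs at most $\eta\,\mathrm{opt}/K$, the final set costs at most $(2.4+O(\eta))\,\mathrm{opt}$ on $X$.

Otherwise, consider $C$ just before the first more expensive removal. Then $|C|>k$ and $\mathrm{cost}(Y,C)\le3\,\mathrm{opt}$. For $i\in C\setminus Q$, let $L_i=\mu(i,C\setminus\{i\})>0$, and call $i$ *settled* if $d_i\le L_i/25$.

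Suppose $i\in C\setminus Q$ is not settled and serves $n_i$ points of $Y$ at total cost $c_i$. As (11) fails, $n_id_i\le\Lambda+12c_i$. Therefore

$$\eta\,\mathrm{opt}/K<n_iL_i\le25(\Lambda+12c_i),$$

which forces $c_i>\Lambda$. There are at most $3J$ such centers. Hence the set $C'$ of settled centers omits at most $6J+1$ points of $C$.

Distinct settled centers have distinct nearest leaders. So $O'=O\setminus o(C')$ satisfies $|O'|\le k-|C'|\le6J+1$. For every intermediate set $C$, we try all choices of $C'$ and $O'$ obeying these size bounds.

*Moving the settled centers.* The balls $N_i=\{p\in X:\mu(p,i)<L_i/2\}$, $i\in C'$, are disjoint. For each $i\in C'$, choose a point $v_i\in X$ within distance $L_i/25$ of $i$ that minimizes

$$\sum_{p\in N_i}\min\{\mu(p,v_i),\mu(p,O')\}.$$

The set $O'\cup\{v_i:i\in C'\}$ has at most $k$ points. We bound its cost separately inside and outside the balls.

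- Let $p\in N_i$. If $o(p)=o(j)$ for some $j\in C'\setminus\{i\}$, then $d_p\ge0.46\,\mu(i,j)$ and $\mu(p,o(i))\le0.54\,\mu(i,j)$. Otherwise $o(p)\in O'\cup\{o(i)\}$. Since $o(i)$ is a candidate for $v_i$, the points of $N_i$ pay at most $\frac{27}{23}\sum_{p\in N_i}d_p$ in total.
- Let $p$ lie in no ball. If $o(p)\in O'$, then $p$ pays at most $d_p$. If $o(p)=o(i)$ with $i\in C'$, then $d_p\ge0.46L_i$ and $\mu(p,v_i)\le d_p+0.08L_i\le\frac{27}{23}d_p$.

The total cost is at most $\frac{54}{23}\,\mathrm{opt}<2.4\,\mathrm{opt}$.

In both cases, one of polynomially many candidate sets has at most $k$ points and cost at most $(2.4+O(\eta))\,\mathrm{opt}$. Repeat the procedure $\lceil4\eta^{-1}\ln(1/\delta)\rceil$ times and return the cheapest candidate with at most $k$ points, padded to $k$ points. For η a small enough multiple of β, this proves Theorem 2. ∎

## APPENDIX A: CONCENTRATION BOUNDS

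**Lemma A.1 (Chernoff bound).** *Let $Z$ be a sum of independent random variables with values in $[0,\Delta]$. For $0<\zeta\le1$ and $t>0$, each of the events*

$$Z\ge(1+\zeta)\mathbf E[Z]+\Delta t/\zeta\qquad\text{and}\qquad Z\le(1-\zeta)\mathbf E[Z]-\Delta t/\zeta$$

*has probability at most $e^{-t}$.*

*Proof.* Convexity and $e^{\pm\zeta}-1\le\pm\zeta+\zeta^2$ give $\mathbf E[e^{\pm\zeta Z/\Delta}]\le\exp\big((\pm\zeta+\zeta^2)\mathbf E[Z]/\Delta\big)$. Apply Markov's inequality. ∎
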